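# The Compromise between Speed, Precision and Sensitivity in Time Optimal Control of Linear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a controllable linear plant of any order and with any number of inputs. The control set is a compact convex semialgebraic neighbourhood of zero, for instance a box, and the initial states have bounded minimum time. Let $\kappa$ be the controllability index. For every small $h$ we construct a static receding horizon feedback which is linear near the origin, never falls more than $2h$ behind the time optimal motion, and has Lipschitz constant and peak gain $O(h^{-\kappa})$. Every controller with peak gain $\Lambda$ has a lag of order at least $\Lambda^{-1/\kappa}$, so this compromise has the best possible order. The same feedback attains the best order of lag under bounded disturbances. For one input and feedbacks differentiable at the origin, we also find the asymptotically exact relation between the Lipschitz constant and the time spent on each further digit of precision.

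**Introduction.** Time optimal feedback is discontinuous, and even for linear plants its generalized solutions can fail to be optimal [4]. A linear regulator is less sensitive, but it makes poor use of a bounded actuator. Bania [3], developing the dual-mode scheme of [11], proposed a receding horizon controller that passes gradually from one to the other. He expected a compromise between speed, precision and sensitivity. He proved convergence to the origin, illustrated the small loss of time by simulation, and left robustness open. This paper determines how much time must be given up for a given sensitivity, when the plant is linear.

The closest earlier results are the proximate time optimal servomechanisms of order two [15] and three [12], which replace an explicitly known switching surface by a layer of finite gain. For general nonlinear plants, nearly time optimal feedbacks are constructed in [2], but they are discontinuous. Smooth approximations of optimal feedback are studied in [10] for costs quadratic in the control, and in [13] for discrete time predictive control with barriers. Limits on accuracy under a gain budget are studied in [1]. We know of no earlier sharp relation between gain and loss of minimum time for arbitrary order, spectrum and number of inputs.

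We measure speed by the *lag*, the amount by which the remaining minimum time exceeds that of the time optimal motion. We measure sensitivity by the larger of two numbers: the Lipschitz constant of the feedback, and the peak control per unit of initial deviation. Under the assumptions of the abstract we prove the following.

- The least lag at a large sensitivity $\Lambda$ is of order $\Lambda^{-1/\kappa}$. The lower bound uses the peak gain only. The main work is the upper bound, which includes the Lipschitz constant on the whole space.
- The least lag under disturbances of small size $\bar d$ is of order $\bar d^{1/\kappa}$. Sensitivity $O(1/\bar d)$ suffices to attain it.
- For one input and large $\Lambda$, a $\Lambda$-Lipschitz feedback reaches precision $\varepsilon$ within the minimum time plus $O(\Lambda^{-1/n})+(1+\gamma)(\beta\Lambda)^{-1/n}\ln(1/\varepsilon)$. Here $n$ is the order, $\beta$ is explicit and $\gamma>0$ is any fixed number. Among feedbacks differentiable at the origin, $\beta$ cannot be increased.

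Several ingredients are known. A horizon defined by a level equation goes back to Korobov [9]. The terminal regulator is the classical weighted Gramian feedback (see [8]), and the scaling is that of fast controls [14]. Total variation was used in [5] to regularize open loop controls. The new step is to penalize the total variation of the plan together with the *square of its initial value*. This penalty is bounded on bang-bang controls and does not grow when the plan is shifted. It also makes the cost strongly convex in the value that is applied to the plant. No description of the switching surfaces is needed.

Chapter 1 contains the assumptions and definitions. Chapter 2 describes the controller, and chapter 3 proves its regularity and stability. Chapter 4 gives the main theorem, chapter 5 the converse results, and chapter 6 two examples.

**Notation.** The Euclidean norm and the induced matrix norm are written $|\cdot|$. We put $\|y\|_H=\sqrt{y^THy}$ and $s_+=\max(s,0)$. The pointwise total variation of a function $a$ is $\operatorname{Var}a$. Unless stated otherwise, positive constants $C,c$ depend only on the data $A,B,U,\bar T$ introduced below, and constants $K$ only on $A,B,U$. They may change from line to line and never depend on $h$.

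**1. Equations of the system and measures of performance.** The plant is

$$\dot x=Ax+Bu+d(t),\qquad x(0)=x_0\in R^n,\qquad u(t)\in U\subset R^m. \tag{1.1}$$

The disturbance $d$ is measurable and bounded, and it is zero unless mentioned. Throughout, $(A,B)$ is controllable and $U$ is compact, convex and semialgebraic, with

$$\{|u|\le r\}\subset U\subset\{|u|\le\bar u\},\qquad r>0.$$

Boxes, polytopes and ellipsoids are included. Let $E_0=\{0\}$ and let $E_j$ be the range of $[B,AB,\dots,A^{j-1}B]$. The controllability index $\kappa$ is the least $j$ with $E_j=R^n$.

Let $T^*(x)$ be the minimum time in which the undisturbed plant can be steered from $x$ to zero, with $T^*(x)=\infty$ if this is impossible. Fix any $\bar T>0$. Initial states are taken from the compact set $X=\{x:T^*(x)\le\bar T\}$.

**Definition 1.1.** The *lag* of a trajectory is

$$\sup_{t\ge0}\big[T^*(x(t))-(T^*(x_0)-t)_+\big].$$

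The lag of a controller is the supremum of the lags of its trajectories over $x_0\in X$. □

Time optimal control has lag zero.

**Definition 1.2.** A controller has *peak gain* at most $\Lambda$ if $|u(t)|\le\Lambda|x_0|$ for all $t\ge0$ and $x_0\in X$. A feedback $k:R^n\to U$ has *sensitivity* at most $\Lambda$ if it has peak gain at most $\Lambda$ and is $\Lambda$-Lipschitz on $R^n$. □

**Lemma 1.1.** There is $N\ge1$ with the following property. For every $p\in R^n$ there is $\alpha:[0,\bar T+1]\to U$ such that $\operatorname{Var}\alpha\le N$ and $\alpha(s)$ minimizes $\langle B^Te^{A^Ts}p,u\rangle$ over $U$ for each $s$. If $U$ is a box and $A$ has real spectrum, $N$ does not depend on $\bar T$.

*Proof*: Take the minimizer of least norm. As a function of $(s,p)\in[0,\bar T+1]\times R^n$ it is definable in the o-minimal structure $R_{an}$. By the monotonicity and cell decomposition theorems [6], the interval splits into points and subintervals on which each component is monotone, and their number is bounded independently of $p$. Since $U$ is bounded, so is the variation.

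For a box, choose each component of $\alpha$ according to the sign of the corresponding component of $B^Te^{A^Ts}p$. If the spectrum is real, that component either vanishes identically or has at most $n-1$ real zeros. □

Let $\Pi_j$ be the orthogonal projector onto $E_j\cap E_{j-1}^\perp$. For $0<h\le1$ put $D_h=\sum_{j=1}^\kappa h^j\Pi_j$, so that $|D_h|=h$ and $|D_h^{-1}|=h^{-\kappa}$. With $y=D_h^{-1}x$ and with $h$ as the unit of time, the undisturbed plant becomes

$$\dot y=A_hy+Bu,\qquad A_h=hD_h^{-1}AD_h. \tag{1.2}$$

**Lemma 1.2.** The matrix $A_h$ extends continuously to $h\in[0,1]$, and all the pairs $(A_h,B)$ are controllable.

*Proof*: Since $AE_j\subset E_{j+1}$, we have $A_h=\sum_{i\le j+1}h^{1+j-i}\Pi_iA\Pi_j$. Hence $A_0=\sum_j\Pi_{j+1}A\Pi_j$. Because $E_{j+1}=E_j+A(\operatorname{range}\Pi_j)$, this matrix maps the range of $\Pi_j$ onto that of $\Pi_{j+1}$. So $(A_0,B)$ is controllable. For $h>0$ only the coordinates and the unit of time have changed. □

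**2. Optimal control problem.** In chapters 2 and 3 we work with (1.2), for $0<h\le1/4$. Put $S=(\bar T+1)/h$, and let $\tau^*(y)=T^*(D_hy)/h$ be the minimum time of (1.2). Since

$$B^Te^{A_h^Ts}p=hB^Te^{A^Ths}D_h^{-1}p,$$

Lemma 1.1 holds for (1.2) on $[0,S]$ with the same $N$.

Fix $\lambda\ge1+\max_{h\in[0,1]}|A_h|$ and define

$$G=\int_0^\infty e^{-2\lambda t}e^{-A_ht}BB^Te^{-A_h^Tt}dt,\qquad H=G^{-1}.$$

Lemma 1.2 gives $|G|+|H|\le K$. Integration gives

$$A_hG+GA_h^T=BB^T-2\lambda G. \tag{2.1}$$

Hence the linear control $u=-B^THy$ yields

$$\tfrac{d}{dt}\|y\|_H^2\le-2\lambda\|y\|_H^2,\qquad A_h-BB^TH=-G(A_h^T+2\lambda I)G^{-1}. \tag{2.2}$$

The terminal set is $\Omega=\{\|y\|_H\le\rho\}$. We choose $\rho\in(0,1/2]$, depending only on $A,B,U$, so that:

**(a)** every point of $\Omega$ can be steered to zero in unit time with $|u|\le r$;

**(b)** $|B^Te^{A_h^Ts}p|\le r$ for $s\in[0,1]$ whenever $p^TGp\le2\rho^2$.

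This is possible by Lemma 1.2. We shall reduce $\rho$ once more in Lemma 3.1. Put $N_1=N+\bar u+2\bar u^2$ and $\eta=\rho^2/N_1$.

Let $\omega(s)=3s^2-2s^3$ on $[0,1]$, with $\omega=0$ for $s\le0$ and $\omega=1$ for $s\ge1$. Its derivative $\dot\omega$ is $6$-Lipschitz and satisfies $0\le\dot\omega\le6\sqrt\omega$.

**Problem** $P(T,y)$, for $T\in[0,S]$. Choose $a:[0,\infty)\to U$ of finite variation and $v\in L^2([0,T],R^m)$. Let $\bar y$ be the solution of (1.2) from $y$ under the control

$$u(t)=\omega(T-t)\,a(t)+\big(1-\omega(T-t)\big)v(t). \tag{2.3}$$

Minimize

$$\rho^{-2}\Big(\int_0^T|v|^2dt+\|\bar y(T)\|_H^2\Big)+\eta R_T(a), \tag{2.4}$$

where

$$R_T(a)=\operatorname{Var}a+\frac{|a(0)|^2}{2\bar u}+\int_0^T\dot\omega(T-t)^2|a(t)|^2dt.\quad □$$

The problem is convex. Its optimal value is denoted by $V(T,y)$. The function $a$ is the nearly time optimal part of the plan, and $v$ takes over during the last unit of time.

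We first eliminate $v$. Define

$$z(T,y,a)=e^{A_hT}y+\int_0^T\omega(T-t)e^{A_h(T-t)}Ba(t)dt,$$

$$G_T=G+\int_0^T(1-\omega(s))^2e^{A_hs}BB^Te^{A_h^Ts}ds.$$

The matrix $G_T$ is constant for $T\ge1$. It is uniformly Lipschitz in $T$ and satisfies $G\le G_T\le KG$. Write

$$p=G_T^{-1}z,\qquad \varphi(s)=B^Te^{A_h^Ts}p,\qquad Q=\langle p,z\rangle=p^TG_Tp.$$

For fixed $a$, least squares gives

$$v(t)=-(1-\omega(T-t))\,\varphi(T-t),\qquad\bar y(T)=Gp. \tag{2.5}$$

The cost (2.4) then equals $J(T,y,a)=\rho^{-2}Q+\eta R_T(a)$. We shall also use

$$g(s)=\langle\varphi(s),a(T-s)\rangle-\min_{u\in U}\langle\varphi(s),u\rangle\ge0,\qquad 0\le s\le T.$$

**Lemma 2.1.** Problem $P(T,y)$ has a solution, and $V$ is locally Lipschitz. Every solution satisfies

$$2\rho^{-2}\int_0^T\omega g\,ds+\eta R_T(a)\le\rho^2. \tag{2.6}$$

*Proof*: By Helly's theorem, a minimizing sequence has a pointwise convergent subsequence. Under this convergence the variation is lower semicontinuous and the other terms converge, so a solution exists. The function $J$ is locally Lipschitz in $(T,y)$, uniformly in $a$, and so is $V$.

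Let $a$ be optimal and take $\alpha$ from Lemma 1.1 for its vector $p$. Put $a_*(t)=\alpha((T-t)_+)$. Then $R_T(a_*)\le N_1$. The derivative of $Q$ in the direction $a_*-a$ is $-2\int_0^T\omega g\,ds$. Optimality of $a$ and convexity of $R_T$ give

$$0\le-2\rho^{-2}\int_0^T\omega g\,ds+\eta\big(N_1-R_T(a)\big),$$

which is (2.6). □

The controller carries out the following steps at every instant.

**Schema 2.1.**

1. From the current state compute $y=D_h^{-1}x$.
2. Find the horizon $\theta(y)=\min\{T\in[0,S]:V(T,y)\le1\}$.
3. Solve $P(\theta(y),y)$ and apply the initial value of (2.3), that is,

$$k(y)=\omega(\theta)\,a(0)-(1-\omega(\theta))^2B^Te^{A_h^T\theta}p. \tag{2.7}$$

Let $Y$ be the set on which $\theta$ is defined. Lemma 3.2 will show that (2.7) does not depend on the choice of solution. Since $V(0,y)=\rho^{-2}\|y\|_H^2$, the horizon vanishes exactly on $\Omega$, and there $k(y)=-B^THy$.

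**Lemma 2.2.** If $\tau^*(y)+1\le S$, then $y\in Y$ and $\theta(y)\le\tau^*(y)+1$. For every $y\in Y$ we have $k(y)\in U$ and $\tau^*(y)\le\theta(y)+1$.

*Proof*: Let $T=\tau^*(y)+1$, and let $u^0$ be a time optimal control, continued by zero. Then $z(T,y,u^0)=0$. For a solution $a$ of $P(T,y)$ it follows that

$$Q=\langle p,\,z(T,y,a)-z(T,y,u^0)\rangle\le\int_0^T\omega g\,ds.$$

By (2.6), $V(T,y)\le\rho^2<1$. This proves the first assertion.

Now let $y\in Y$ and $T=\theta(y)$. Then $p^TGp\le Q\le\rho^2$. By (b) and (2.5), $|v(t)|\le r$ for all $t$. Thus the convex combination (2.3) takes values in $U$. It steers $y$ into $\Omega$ in time $T$, and (a) completes the proof. □

**3. Regularity and stability of Schema 2.1.** We first show that the value crosses the level 1 at a definite rate.

**Lemma 3.1.** If $\rho$ is small enough, depending only on $A,B,U$, there is $c_1>0$ with the following property. Whenever $T<S$ and $1/2\le V(T,y)\le2$, the upper right derivative of $V(\cdot,y)$ at $T$ is at most $-c_1$.

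*Proof*: It suffices to estimate $\partial_TJ(T,y,a)$ with an optimal $a$ held fixed. We have

$$\partial_Tz=A_hz+\int_0^T\dot\omega(s)e^{A_hs}Ba(T-s)ds.$$

Integration by parts and (2.1) give

$$A_hG_T+G_TA_h^T-\partial_TG_T=-2\lambda G+2\int_0^T(1-\omega)\dot\omega\,e^{A_hs}BB^Te^{A_h^Ts}ds.$$

Since $\partial_TQ=2\langle p,\partial_Tz\rangle-p^T(\partial_TG_T)p$, we obtain

$$\partial_TQ=-2\lambda p^TGp+2\int_0^T\dot\omega(s)\Big[(1-\omega(s))|\varphi(s)|^2+\langle\varphi(s),a(T-s)\rangle\Big]ds. \tag{3.1}$$

Only $s\in I=[0,\min(T,1)]$ contributes to the integral. Since $Q\le2\rho^2$, on $I$ we have $|\varphi|\le r$ by (b), and also $g\le K\rho$. The minimum of $\langle\varphi,u\rangle$ over $U$ is at most $-r|\varphi|$. Hence the bracket in (3.1) is at most $|\varphi|^2-r|\varphi|+g\le g$. By the Cauchy–Schwarz inequality and (2.6),

$$\int_I\dot\omega g\,ds\le6\Big(\int_I\omega g\,ds\Big)^{1/2}\Big(\int_Ig\,ds\Big)^{1/2}\le K\rho^{5/2}.$$

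Moreover, $\eta\,\partial_TR_T(a)\le K\rho^2$. Finally, (2.6) gives $\rho^{-2}Q\ge V-\rho^2\ge1/4$, and $p^TGp\ge Q/K$. Therefore

$$\partial_TJ\le-1/K+K\sqrt\rho,$$

with $K$ independent of $\rho$. The right side is negative for small $\rho$. □

From now on $\rho$ and $\eta$ are fixed. The next lemma is the central estimate.

**Lemma 3.2.** Let $a$ and $a'$ solve $P(T,y)$ and $P(T',y')$, with associated vectors $p$ and $p'$. Suppose that both values are at most 2 and that $|T'-T|\le1$. Then

$$|a'(0)-a(0)|+|p'-p|\le C\Delta,\qquad \Delta=|T'-T|+|e^{A_hT}(y'-y)|. \tag{3.2}$$

In particular $a(0)$ and $p$ are unique. Moreover, $a(0+)=a(0)$.

*Proof*: In the Hilbert space $R^n\times L^2([0,\infty),R^m)\times R^m$ put

$$M(T,y,a)=\Big(\rho^{-1}G_T^{-1/2}z(T,y,a),\ \ \sqrt\eta\,\dot\omega(T-\cdot)\,a,\ \ \sqrt{\eta/(2\bar u)}\,a(0)\Big).$$

Then $J=\|M\|^2+\eta\operatorname{Var}a$. Write $M$ and $M'$ for the values at the two solutions. Put $\delta=T'-T$, $w=a'-a$, $L=M(T,0,w)$ and $L'=M(T',0,w)$. The two optimality conditions are

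$$2\langle M,L\rangle+\eta(\operatorname{Var}a'-\operatorname{Var}a)\ge0,\qquad-2\langle M',L'\rangle+\eta(\operatorname{Var}a-\operatorname{Var}a')\ge0.$$

When we add them, the variations cancel:

$$\langle M'-M,L\rangle+\langle M',L'-L\rangle\le0. \tag{3.3}$$

For any $\xi\in R^n$ and any bounded measurable $f$,

$$z(T',\xi,f)=e^{A_h\delta}z(T,\xi,f)+\int_0^\infty\big(\omega(T'-t)-\omega(T-t)\big)e^{A_h(T'-t)}Bf(t)dt. \tag{3.4}$$

We also have

$$|\omega(T'-t)-\omega(T-t)|\le|\delta|\,\dot\omega(T-t)+3\delta^2,\qquad|\dot\omega(T'-t)-\dot\omega(T-t)|\le6|\delta|. \tag{3.5}$$

Both differences vanish unless $|T-t|\le2$. On that interval the matrix exponential in (3.4) is bounded by $K$.

*The first term of (3.3).* The vector $z(T',y',a')$ is bounded because $V(T',y')\le2$. By (3.4), $z(T,y',a')$ differs from it by at most $C|\delta|$. Replacing $y'$ by $y$ changes the latter vector by $e^{A_hT}(y-y')$. Together with (3.5) and the Lipschitz continuity of $G_T^{-1/2}$, this gives

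$$\|M'-M(T,y,a')\|\le C\Delta.$$

Since $M(T,y,a')=M+L$, we have

$$\|M'-M-L\|\le C\Delta. \tag{3.6}$$

*The second term of (3.3).* By the definition of $L$,

$$|z(T,0,w)|+\int_0^\infty\dot\omega(T-t)|w(t)|dt\le C\|L\|.$$

Apply (3.4) and (3.5) with $\xi=0$ and $f=w$, and recall that $|w|\le2\bar u$. We find that the first component of $L'-L$ has norm at most $C|\delta|\,\|L\|+C\delta^2$. The same bound holds for its product with the first component of $M'$, since $\|M'\|^2\le2$.

The product of the second components of $M'$ and $L'-L$ has modulus at most

$$6\eta\bar u|\delta|\int_{t\ge0,\ |T-t|\le2}\big(\dot\omega(T-t)+6|\delta|\big)|w(t)|dt\le C|\delta|\,\|L\|+C\delta^2.$$

The third component of $L'-L$ is zero.

Now (3.3) gives $\|L\|^2\le C\Delta\|L\|+C\Delta^2$, so $\|L\|\le C\Delta$. By (3.6), $\|M'-M\|\le C\Delta$. The first and third components of this inequality yield (3.2).

For the last assertion, note that $u\mapsto|u|^2/(2\bar u)$ is 1-Lipschitz on $U$. Replacing $a(0)$ by $a(0+)$ lowers the variation by $|a(0+)-a(0)|$, and so does not increase $J$. The modified function is optimal too, and uniqueness gives $a(0+)=a(0)$. □

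Introduce the norm $\|y\|_*=\max_{0\le T\le S}|e^{A_hT}y|$.

**Theorem 3.1.** The set $Y$ is compact and convex, and points with $\theta<S$ are interior to it. For $y,y'\in Y$,

$$|\theta(y')-\theta(y)|+|k(y')-k(y)|\le C\|y'-y\|_*. \tag{3.7}$$

Along any solution of $\dot y=A_hy+Bk(y)+\tilde d(t)$, for almost every $t$ with $0<\theta(y(t))<S$,

$$\tfrac{d}{dt}\theta(y(t))\le-1+C\|\tilde d(t)\|_*. \tag{3.8}$$

*Proof*: By Lemma 3.1, $V(\cdot,y)$ cannot cross upwards any level in $(1/2,2)$, and $V(T,y)<1$ for $T>\theta(y)$. Thus $Y=\{y:V(S,y)\le1\}$, and points with $\theta<S$ are interior. The set $Y$ is closed, and it is bounded by Lemma 2.2. It is convex because $J$ is jointly convex in $(y,a)$.

By convexity it suffices to prove (3.7) for small $\|y'-y\|_*$. Let $T=\theta(y)<\theta(y')$. From $J=\|M\|^2+\eta\operatorname{Var}a$ we see that $\sqrt{V(T,\cdot)}$ is $C$-Lipschitz in the norm $\|\cdot\|_*$. Hence

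$$V(T,y')\le1+C\|y'-y\|_*\le3/2.$$

On $[T,\theta(y')]$ the function $V(\cdot,y')$ is at least 1 and decreases at rate at least $c_1$. This proves (3.7) for $\theta$. The coefficients of $a(0)$ and $p$ in (2.7) are bounded and Lipschitz in $\theta$, uniformly in $h$. So Lemma 3.2 gives (3.7) for $k$.

Let $T=\theta(y)\in(0,S)$, and let $(a,v)$ solve $P(T,y)$, with trajectory $\bar y$. For $0<s<T$ the shifted pair $(a(s+\cdot),v(s+\cdot))$ is admissible in $P(T-s,\bar y(s))$. Its cost is no larger. Indeed, the integrals do not increase, the terminal state is the same, and

$$\frac{|a(s)|^2-|a(0)|^2}{2\bar u}\le|a(s)-a(0)|\le\operatorname{Var}\big(a|_{[0,s]}\big).$$

Therefore $\theta(\bar y(s))\le\theta(y)-s$. Since $a(0+)=a(0)$, we have $\bar y(s)=y+s(A_hy+Bk(y))+o(s)$.

Take $y=y(t)$ at a time when the differential equation holds and $\theta(y(\cdot))$ is differentiable. Then $y(t+s)=\bar y(s)+s\tilde d(t)+o(s)$, and (3.8) follows from (3.7). □

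The proof also shows that the horizon in Schema 2.1 can be found by bisection, each step being a convex problem.

**4. Quasi time optimality and robustness.** We return to the original state and time. On the convex set $D_hY$ define

$$k_h(x)=k(D_h^{-1}x),\qquad\Theta(x)=h\,\theta(D_h^{-1}x).$$

Extend $k_h$ to $R^n$ by composing it with the Euclidean projection onto $D_hY$. Put $\Omega_h=D_h\Omega$. By (a), there is $c_2>0$ such that

$$|x|\le c_2h^\kappa\ \Rightarrow\ x\in\Omega_h\ \Rightarrow\ T^*(x)\le h. \tag{4.1}$$

**Theorem 4.1.** Under the assumptions of chapter 1 there are $C,c>0$ such that the following holds for all $h\in(0,1/4]$ and $x_0\in X$.

1. The feedback $k_h:R^n\to U$ has sensitivity at most $Ch^{-\kappa}$.
2. It is linear on $\Omega_h$ and makes the origin exponentially stable. Its lag is at most $2h$. For $t\ge T^*(x_0)+h$,
$$x(t)\in\Omega_h,\qquad|x(t)|\le Ch\,e^{-(t-T^*(x_0))/h}.$$
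3. If $\|d\|_\infty\le ch^\kappa$, the lag is at most $3h$, and $x(t)\in\Omega_h$ for all $t\ge T^*(x_0)+2h$.

*Proof*: For every $\xi\in R^n$,

$$\|D_h^{-1}\xi\|_*=\max_{0\le t\le\bar T+1}|D_h^{-1}e^{At}\xi|\le Ch^{-\kappa}|\xi|.$$

Hence (3.7) gives the Lipschitz bound, and the projection preserves it. If $x_0\in\Omega_h$, then (2.2) gives

$$|u(t)|\le C\|D_h^{-1}x_0\|_H\le Ch^{-\kappa}|x_0|.$$

Otherwise $|x_0|>c_2h^\kappa$, and $|u(t)|\le\bar u$ gives the same estimate. This proves 1.

The disturbance in the scaled equation is $\tilde d=hD_h^{-1}d$. While $0<\Theta<\bar T+1$, inequality (3.8) reads

$$\tfrac{d}{dt}\Theta(x(t))\le-1+Ch^{1-\kappa}|d(t)|. \tag{4.2}$$

By Lemma 2.2, $\Theta(x_0)\le T^*(x_0)+h<\bar T+1$, and $T^*\le\Theta+h$ on $D_hY$. For $d=0$ we obtain $\Theta(x(t))\le(T^*(x_0)+h-t)_+$. This bounds the lag and the time of entry into $\Omega_h$. The rest of 2 follows from (2.2), $\lambda\ge1$ and $|D_h|=h$.

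For 3, choose $c$ so that the right side of (4.2) is at most $-1+h/(2\bar T+2)$. From any initial value below $\bar T+1$, the function $\Theta$ then decreases to zero within the time $2\bar T+2$ and stays there. Consequently

$$\Theta(x(t))\le\big(\Theta(x(0))+h-t\big)_+. \tag{4.3}$$

Lemma 2.2 now gives 3. □

Part 3 also covers errors of the model or of the computed control, provided they change the right side of (1.1) by at most $ch^\kappa$.

**Corollary 4.1.** Let $U$ be a box and let $A$ have real spectrum. For each $h\in(0,1/4]$ there is one locally Lipschitz stabilizing feedback on the whole set $\{T^*<\infty\}$, linear near the origin, all of whose trajectories have lag at most $2h$.

*Proof*: The numbers $N,\rho,\eta$ do not depend on $\bar T$. Hence the feedbacks for different $\bar T$ agree on the common parts of their sets $D_hY$. By Lemma 2.2 and Theorem 3.1, the interiors of these sets exhaust $\{T^*<\infty\}$. □

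The state may also be estimated. Suppose that $Ox+e(t)$ is measured, and that $A-\Gamma O$ is Hurwitz for a fixed matrix $\Gamma$. Use the controller

$$\dot{\hat x}=A\hat x+Bu+\Gamma(Ox+e-O\hat x),\qquad u=k_h(\hat x).$$

**Corollary 4.2.** There is $c>0$, depending also on $O$ and $\Gamma$, such that the lag is at most $5h$ whenever $\|d\|_\infty$, $\|e\|_\infty$ and $|\hat x(0)-x_0|$ are at most $ch^\kappa$.

*Proof*: The estimation error is at most $Cch^\kappa$ at all times. So $\hat x$ obeys the closed loop equation with a disturbance of size at most $Cch^\kappa$.

Suppose that $T^*(\xi)\le\bar T+1$ and $|\xi'-\xi|\le Cch^\kappa$. For small $c$, the time optimal control of $\xi$ steers $\xi'$ into the ball in (4.1). Thus $T^*(\xi')\le T^*(\xi)+h$. Using this at time zero, we get

$$\Theta(\hat x(0))\le T^*(x_0)+2h<\bar T+1.$$

By (4.3) and Lemma 2.2, $T^*(\hat x(t))\le(T^*(x_0)-t)_++4h$. Passing from $\hat x(t)$ to $x(t)$ adds at most $h$. □

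**5. Limits of the compromise.** In the next theorem a controller is any rule that assigns a $U$-valued control to each initial state. It may be discontinuous, have memory, and know the disturbance in advance.

**Theorem 5.1.** There is $c>0$ such that:

1. every controller with peak gain at most $\Lambda$, where $\Lambda\ge1$, has lag at least $c\Lambda^{-1/\kappa}$;
2. for each $\bar d\in(0,1]$ there is a disturbance with $\|d\|_\infty\le\bar d$ under which every controller has lag at least $c\bar d^{1/\kappa}$.

*Proof*: Let $q$ be a unit vector orthogonal to $E_{\kappa-1}$. Then $|q^Te^{At}B|\le C|t|^{\kappa-1}$ for $|t|\le1$. Write $x=-\int_0^{T^*(x)}e^{-At}Bu\,dt$. If $T^*(x)\le1$, this gives $|\langle q,x\rangle|\le CT^*(x)^\kappa$. Hence

$$T^*(x)\ge\min\big(1,\ c|\langle q,x\rangle|^{1/\kappa}\big). \tag{5.1}$$

For 1, put $t_1=c_3\Lambda^{-1/\kappa}$ with a small constant $c_3\le\min(\bar T,1/4)$, and take $x_0=c_2t_1^\kappa q$. By (4.1), $T^*(x_0)\le t_1$. The bound on the peak gain gives, for $c_3$ small enough,

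$$\langle q,x(t_1)\rangle\ge|x_0|\big(q^Te^{At_1}q-C\Lambda t_1^\kappa\big)\ge|x_0|/2.$$

By (5.1) the lag is at least $T^*(x(t_1))\ge ct_1$.

For 2, let $u_*(t)$ minimize $q^Te^{A(\bar T-t)}Bu$ over $U$, and take

$$x_0=-\int_0^{\bar T}e^{-At}Bu_*(t)dt\in X.$$

For any control,

$$\langle q,x(\bar T)\rangle=\int_0^{\bar T}q^Te^{A(\bar T-t)}B(u-u_*)dt+\int_0^{\bar T}q^Te^{A(\bar T-t)}d(t)\,dt. \tag{5.2}$$

The first integral is nonnegative. Let $d(t)$ have length $\bar d$ and the direction of $e^{A^T(\bar T-t)}q$. Then the second integral is at least $c\bar d$, and (5.1) applies. □

**Corollary 5.1.** For all large $\Lambda$,

$$c\Lambda^{-1/\kappa}\le\inf\{\text{lag of }k:\ k\text{ has sensitivity at most }\Lambda\}\le C\Lambda^{-1/\kappa}.$$

For all small $\bar d$, the least lag that a controller can guarantee against disturbances of size $\bar d$ lies between $c\bar d^{1/\kappa}$ and $C\bar d^{1/\kappa}$. The upper bound is attained with sensitivity at most $C/\bar d$.

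*Proof*: Combine Theorem 5.1 with Theorem 4.1, taking $h=(C/\Lambda)^{1/\kappa}$ and $h=(\bar d/c)^{1/\kappa}$ respectively. □

We turn to precision. Let $m=1$ and $B=b$, so that $\kappa=n$. Put

$$\beta=\operatorname{dist}(A^{n-1}b,E_{n-1}),\qquad t_\varepsilon(x_0)=\inf\{t\ge0:|x(s)|\le\varepsilon\text{ for all }s\ge t\}.$$

The next result has the logarithmic form of Fitts' law for aimed movements [7]. It involves the Lipschitz constant only.

**Theorem 5.2.** Let $m=1$.

1. For each $\gamma>0$ there is $C_\gamma$ with the following property. For all large $\Lambda$ there is a stabilizing $\Lambda$-Lipschitz feedback $R^n\to U$, linear near the origin, such that
$$t_\varepsilon(x_0)\le T^*(x_0)+C_\gamma\Lambda^{-1/n}+\frac{1+\gamma}{(\beta\Lambda)^{1/n}}\ln\frac1\varepsilon\qquad\text{for all }x_0\in X,\ 0<\varepsilon\le1.$$
2. If a $\Lambda$-Lipschitz feedback is differentiable at the origin and makes it a stable equilibrium, then
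$$\liminf_{\varepsilon\to0}\frac{\sup_{x_0\in X}t_\varepsilon(x_0)}{\ln(1/\varepsilon)}\ge\frac1{(\beta\Lambda)^{1/n}+|A|}.$$

*Proof*: Let $F$ be a row vector and $\chi$ the characteristic polynomial of $A+bF$. With $q$ as above, Ackermann's formula is $F=-q^T\chi(A)/(q^TA^{n-1}b)$. Hence

$$\beta|F|=|q^T\chi(A)|. \tag{5.3}$$

*Part 1.* Choose $\nu\in(0,1/2)$ with $(1-\nu)^{-2}\le1+\gamma$. Constants in this part may depend on $\nu$. Let $C_0$ be the constant in part 1 of Theorem 4.1, enlarged so that $(\beta C_0)^{1/n}\ge4\lambda$. Put

$$h=(C_0/\Lambda)^{1/n},\qquad\sigma_1=(1-\nu)(\beta C_0)^{1/n}>2\lambda.$$

Then $k_h$ is $\Lambda$-Lipschitz. We shall raise its gain slowly inside $\Omega$.

For $\sigma\in[2\lambda,\sigma_1]$ let $F_\sigma$ be the gain for which $A_h+bF_\sigma$ has the characteristic polynomial of $-A_h-\sigma I$. These matrices are Hurwitz, and $F_{2\lambda}=-b^TH$ by (2.2). Let $P_\sigma$ solve

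$$(A_h+bF_\sigma)^TP_\sigma+P_\sigma(A_h+bF_\sigma)=-I.$$

By Lemma 1.2 and compactness, $F_\sigma$, $P_\sigma$, $P_\sigma^{-1}$ and their derivatives in $\sigma$ are bounded uniformly in $h$. By (5.3), for large $\Lambda$,

$$|F_\sigma D_h^{-1}|\le\beta^{-1}\big(\sigma_1/h+2|A|\big)^n\le(1-\nu/2)\Lambda.$$

On $\Omega$ replace $k(y)$ by $F_{\sigma(\ln|y|)}y$. Here $\sigma(\cdot)$ is a smooth function with values in $[2\lambda,\sigma_1]$, independent of $h$, whose derivative has modulus at most $\nu_1$. It equals $\sigma_1$ for $y$ near zero. It equals $2\lambda$ outside a ball which lies in the interior of $\Omega$ and on which all $|F_\sigma y|\le r$.

The derivative of the new feedback differs from $F_\sigma$ by at most $C\nu_1$. In the original coordinates this difference is at most $C\nu_1h^{-n}\le\nu\Lambda/2$, if $\nu_1$ is small. So the feedback remains $\Lambda$-Lipschitz.

The set $\Omega$ remains invariant, and it is entered at the same time as before. Inside it, in scaled time, the derivative of $y^TP_{\sigma(\ln|y|)}y$ is at most $-(1-C\nu_1)|y|^2\le-|y|^2/2$. After a bounded scaled time the state therefore stays in the zone $\sigma=\sigma_1$.

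As $h\to0$, the matrix $A_h+bF_{\sigma_1}$ tends to a matrix whose only eigenvalue is $-\sigma_1$. So for large $\Lambda$ the decay rate in this zone is at least $(1-\nu)\sigma_1$, with a uniform constant. In the original variables,

$$|x(t)|\le C\exp\big(-(1-\nu)^2(\beta\Lambda)^{1/n}(t-T^*(x_0))\big)\qquad\text{for }t\ge T^*(x_0)+h.$$

This proves 1.

*Part 2.* Let $F$ be the derivative of the feedback at zero, and put $\mu=(\beta\Lambda)^{1/n}+|A|$. If all roots $s_i$ of $\chi$ had modulus greater than $\mu$, then (5.3) would give

$$\beta|F|\ge\prod_i(|s_i|-|A|)>\beta\Lambda,$$

which is impossible. So some root has real part at least $-\mu$.

Take $\sigma>\mu$ such that $A+bF+\sigma I$ has no eigenvalue on the imaginary axis. Solve Lyapunov equations on its stable and unstable subspaces. This gives a quadratic form $W$ which takes positive values and whose derivative along that linear system is positive definite. Along the actual closed loop, $\dot W+2\sigma W\ge0$ near the origin.

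By stability, a trajectory from a small $x_0$ with $W(x_0)>0$ stays in this neighbourhood. Hence $e^{\sigma t}|x(t)|$ is bounded below by a positive number. Letting $\sigma$ decrease to $\mu$ proves 2. □

**Remark 5.1.** We do not know whether the first lower bound in Corollary 5.1 holds when only the Lipschitz constant is restricted. For $m=1$, $n\ge2$ and large $\Lambda$, every $\Lambda$-Lipschitz feedback does have lag at least $c\Lambda^{-2/(n-1)}$.

To see this, choose $q\perp E_{n-2}$ so that $q^Te^{As}b$ has a simple zero in $(0,\bar T)$. This is possible by combining two such functions with leading terms $s^{n-2}$ and $s^{n-1}$. In (5.2) with $d=0$, the control $u_*$ jumps at the corresponding time, while $|\dot u|\le C\Lambda$. So $|u-u_*|\ge r/2$ on an adjacent interval of length $c/\Lambda$, and $\langle q,x(\bar T)\rangle\ge c\Lambda^{-2}$. For this $q$, inequality (5.1) holds with $n-1$ in place of $\kappa$.

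**6. Examples.**

**Example 6.1.** Consider the chain of integrators $x_1^{(n)}=u$, $|u|\le1$. Here $D_h=\operatorname{diag}(h^n,\dots,h)$, $A_h=A$ and $\beta=1$. Corollary 4.1 gives a single locally Lipschitz function $k$ on $R^n$ such that

$$u=k(x_1/h^n,\dots,x_n/h)$$

is linear near zero and has lag at most $2h$ from every initial state. This is a proximate time optimal servomechanism of arbitrary order. On each bounded set its Lipschitz constant is $O(h^{-n})$.

**Example 6.2.** The pendulum of [3] is $\dot x_1=x_2$, $\dot x_2=\sin x_1+0.3u$, with $|u|\le1$. Its linearization at the upper position has $\kappa=2$ and $\beta=0.3$. For the linearized plant the least lag at sensitivity $\Lambda$ is of order $\Lambda^{-1/2}$. In the sense of Theorem 5.2, each further decimal digit of precision takes a time asymptotic to $\ln10/\sqrt{0.3\Lambda}$.

The nonlinear pendulum shows why some restriction on the plant is needed. Put $\psi=\arcsin0.3$. For any continuous feedback $k$, the function $\sin x_1+0.3k(x_1,0)$ is nonnegative at $-\pi-\psi$ and nonpositive at $-\pi+\psi$. The closed loop therefore has an equilibrium between these points. No continuous feedback swings the pendulum up from all of these rest positions, whatever its gain.

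**Conclusions.** For controllable linear plants with the control sets considered here, and for initial states of bounded minimum time, the least lag at sensitivity $\Lambda$ is of order $\Lambda^{-1/\kappa}$. The lower bound arises close to the origin. Nearly time optimal behaviour on all of $X$ thus raises the required sensitivity by no more than a constant factor. A receding horizon controller based on convex problems attains this order, ends in a linear regulator, and has the best order of lag under disturbances.

Apart from the coefficient in Theorem 5.2, the constants have not been optimized, and the controller has not been tested numerically. State constraints, nonlinear plants and the question in Remark 5.1 are not settled here.
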